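# A Near-Optimal Method for Off-Policy Safety Verification in CMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a policy for a Constrained Markov Decision Process (CMDP) is deployed, its safety must be checked on logged data, and it is usually unknown whether those data cover the policy. We determine the sample complexity of this check when an untrusted source, such as a simulator or another learner, supplies a certificate. For a policy that uses $n$ state-action pairs and has concentrability $\psi$ and safety margin $\kappa$, the complexity is
$$\tilde\Theta\left(\frac{\psi}{(1-\gamma)^3\kappa^2}+\frac{\psi}{(1-\gamma)^2\kappa}\min\Big\{n^{3/4},\frac{\sqrt n}{1-\gamma}\Big\}\right).$$
Without a certificate, the dependence on $n$ is nearly linear. The exponent $3/4$ is attained by an efficient algorithm called CFV, whose only certificate is an approximate density ratio. The matching lower bound holds for all certificates and for interactive provers. We also verify near-optimality, and obtain a learner that is sound under arbitrary advice and beats the offline CMDP lower bound when the advice is correct.

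## 1 Introduction

Safe Reinforcement Learning (RL) asks for a policy that earns high reward while meeting safety requirements. Its standard model is the CMDP $\mathcal M=(\mathcal S,\mathcal A,\mathbb P,r,(u_i)_{i\in[I]},\gamma,\rho_0)$. It has $S$ states, $A$ actions, a transition kernel $\mathbb P$, a reward $r$ and utilities $u_i$ with values in $[-1,1]$, a discount factor $\gamma$, and an initial distribution $\rho_0$. The task is
$$\max_\pi\ J(\pi):=\mathbb E_\pi\sum_{t\ge0}\gamma^tr(s_t,a_t)\quad\text{s.t.}\quad J_i^u(\pi):=\mathbb E_\pi\sum_{t\ge0}\gamma^tu_i(s_t,a_t)\ge0,\ \ i\in[I].\tag{1}$$
A feasible policy is called *safe*. Write $H=1/(1-\gamma)$ and $\mathcal N=\min\{SA,S+I\}$.

Chen, Zhang and Wen [6] studied (1) with offline data. They proved that finding a safe $\epsilon$-optimal policy takes $\Omega(\mathcal NC^*H^3/\epsilon^2)$ samples, where $C^*$ is the single-policy concentrability coefficient, and they gave a nearly matching primal-dual method. Its output is guaranteed to be safe only when a guess $\psi\ge C^*$ is correct. Since $C^*$ is unknown, they added a routine, VERIFY, which checks the proposed occupancy measure on fresh data. At safety margin $\kappa$, this routine uses $\tilde O(S\psi H^4/\kappa^2)$ samples, about as many as learning does.

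In supervised learning, a predictor can be checked on a hold-out set whose size does not depend on the dimension. This lets one train on any source and trust only a small sample. We ask whether offline safe RL has a counterpart: *how many trusted samples are needed to verify a safety claim, when nothing is assumed about its source or about coverage?*

**Main Contribution.**

- We propose Checkpoint Flow Verification (CFV). It checks a policy with $n$ state-action pairs using $\tilde O(\psi H^3/\kappa^2+n^{3/4}\psi H^2/\kappa)$ samples and an untrusted density ratio. A second verifier replaces $n^{3/4}$ by $H\sqrt n$.
- We prove that the better of these two bounds is optimal in $n,\psi,H$ and $\kappa$, up to logarithms. So a dimension-free hold-out test is impossible, and the square-root rate of distribution testing fails at long horizons.
- We show that an accurate certificate is necessary. Without one, $\tilde\Omega(n\psi H^2/\kappa)$ samples are required.
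- We extend verification to the whole of problem (1). The leading factor $\mathcal N$ of learning becomes $\min\{\mathcal N,\sqrt{SA},\sqrt{\mathcal N\psi H}\}$, and this factor is tight.

**Related Work.** Offline learning under single-policy concentrability needs a number of samples linear in $S$ [19, 14, 6]. The role of the Slater margin under a generative model is determined in [21]. High-confidence evaluation by importance sampling [20] needs no coverage assumption for validity, but its cost can be exponential in the horizon. Density-ratio and doubly robust estimators [15, 11] avoid this cost by assuming that their inputs are accurate, which is the assumption we test. Recent work on data-driven verification builds confidence sets for the model [12], or shows that almost-sure properties cannot be certified from a bounded number of samples [2].

Our model follows PAC verification [10] and proofs for distribution testing [7]. Bandits and games with query access are treated in [8]. The generic protocol of [7] sends the entire distribution and tests identity. A transition law has $nS$ entries, so this costs order $\sqrt{nS}\ge S$ samples; see [22] for identity testing of Markov chains. To our knowledge, neither the sublinear upper bounds nor the $n^{3/4}$ lower bound was known.

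We borrow several tools. The test statistics come from [5, 1, 9], and simulation from queues of logged transitions comes from [16]. Watching a chain only on a subset of its states is classical [17], and our random elimination is inspired by Laplacian solvers [13]. The hard instances are related to block models [18] and to sparse signal detection [4].

## 2 Problem setup

### 2.1 Offline data and coverage

Policies are stationary. The occupancy measure of $\pi$ is $\nu^\pi(s,a)=\sum_t\gamma^t\Pr_\pi(s_t=s,a_t=a)$. These measures are the nonnegative solutions of $S$ linear flow equations, so (1) is a linear program [3]. The *size* $n$ of $\pi$ is the number of pairs with $\pi(a|s)>0$. A deterministic policy has $n=S$, and some optimal policy has $n=O(\mathcal N)$.

**Assumption 2.1.** The data are independent tuples $(s,a,s',r,\mathbf u)$ with $(s,a)\sim\mu$ and $s'\sim\mathbb P(\cdot|s,a)$. The observed reward and utilities lie in $[-1,1]$ and have conditional means $r(s,a)$ and $u_i(s,a)$. Only $\gamma$ and $\rho_0$ are known.

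The *density ratio* of $\pi$ is $w^\pi=(1-\gamma)\nu^\pi/\mu$, with $0/0=0$. For $\psi\ge1$, the policy class of [6] is
$$\Pi(\psi)=\{\pi:\ \|w^\pi\|_\infty\le\psi,\ \|w^\pi\|_1\le\mathcal N\psi\}.$$
The coefficient $C^*$ is the least $\psi$ for which $\Pi(\psi)$ contains an optimal policy.

### 2.2 Off-policy verification with a certificate

**Definition 2.2.** A $(\psi,\kappa,\delta)$-*verifier* receives a policy $\pi$ and a certificate, draws fresh data, and returns TRUE or FALSE. It must have two properties.

- *Soundness.* For every $\mathcal M$, every $\mu$, every unsafe $\pi$ and every certificate, it returns TRUE with probability at most $\delta$.
- *Completeness.* If $\|w^\pi\|_\infty\le\psi$ and $\min_iJ_i^u(\pi)\ge\kappa$, then some certificate makes it return TRUE with probability at least $1-\delta$.

Soundness assumes no coverage, so it protects against a wrong guess of $\psi$. We write $\bar\kappa=(1-\gamma)\kappa\in(0,1]$.

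In the upper bounds it suffices to achieve error probability $1/5$ with a bound on the expected sample size. One can then reject any execution that exceeds 20 times this bound, and take the majority of $O(\log(1/\delta))$ executions.

### 2.3 Reduction to a stopped Markov chain

Let $\mathcal Z$ be the set of the $n$ pairs used by $\pi$, which we call *nodes*. An *episode* starts from $\rho(s,a)=\rho_0(s)\pi(a|s)$. At each node it stops with probability $1-\gamma$ and reports the observed utility vector as its *outcome*. Otherwise it moves to the next pair under $\pi$.

Let $\Gamma$ be the substochastic matrix of moves. The expected number of visits to $z$ is $\nu(z):=\nu^\pi(z)$. Let $V_i(z)\in[-1,1]$ be the expected $i$-th outcome starting from $z$. Then $\langle\rho,V_i\rangle=(1-\gamma)J_i^u(\pi)$.

Given a claimed ratio $w:\mathcal Z\to[0,2\psi]$, we produce a *batch of rate $m$* as follows. Draw $\mathrm{Poi}(2\psi Hm)$ tuples, and keep a tuple at $z\in\mathcal Z$ with probability $w(z)/(2\psi)$. Turn each kept tuple into a *record*. With probability $1-\gamma$ the record says "stop with outcome $\mathbf u$". Otherwise it says "move to $(s',a')$", where $a'\sim\pi(\cdot|s')$.

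For every $w$, each record is a true step of the chain. The numbers of records at the nodes are independent $\mathrm{Poi}(mx(z))$ variables, where
$$x(z):=Hw(z)\mu(z).$$
If $w=w^\pi$, then $x=\nu$.

## 3 The Checkpoint Flow Verification (CFV) algorithm

The vector $x$ equals $\nu$ exactly when the flow into each node equals the flow out of it. A direct test of this equation is noisy, because an episode may revisit the same nodes many times. Simulating whole episodes from the records also fails, because most nodes may have no useful record.

CFV combines the two approaches. It simulates the chain through well-sampled nodes and tests the flow only at the remaining nodes, called *checkpoints*. For a checkpoint set $R$, the simulation is as follows.

> **RUN$(R)$**
>
> 1. Draw a fresh batch of rate $m$ and another of rate $\ell m$. At each $z\notin R$, put the records of the second batch in a queue.
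> 2. Start $\mathrm{Poi}(m)$ walkers at independent draws from $\rho$. Also, for each record of the first batch at a node $z\in R$, *launch* a walker from $z$ and let it take that step.
> 3. A walker outside $R$ follows the next unused record of its current node. If that queue is empty, the verifier returns FALSE. A walker ends when it stops or is at a checkpoint.
> 4. Discard every launched walker that ends at the node from which it was launched.
> 5. Let $\mathrm{In}(z)$ and $\mathrm{Out}(z)$ count the remaining walkers that end at $z$ and that were launched from $z$. Let $\widehat J$ be the sum of the outcomes of all stopped walkers, divided by $m$.

Sample counts alone cannot determine $R$. A rarely entered cluster can hold many records and no recorded exit. It must then keep a checkpoint, but keeping all its nodes leaves large, noisy flows between them. Algorithm 1 finds a suitable set by random pruning.

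> **Algorithm 1: CFV**
>
> **Input:** $\pi$, $w$, $\psi$, $\kappa$, and a tolerance $\xi\in[\frac12n^{-1/4},\frac12]$.
>
> 1. With large universal constants $c_1,c_2$, set $\ell=c_1\log(2n)$, $m=c_2\big(\ell\xi n/\bar\kappa+\log(2I)/\bar\kappa^2\big)$, $D_0=512\xi^2\ell^2n$ and $R=\mathcal Z$.
> 2. Repeat $\lfloor\ell/3\rfloor$ times:
>    - Mark each checkpoint independently with probability $1/2$, and call RUN$(R)$.
>    - Delete from $R$ every marked $z$ for which at least $\ell$ walkers launched from $z$ either stopped or ended at an unmarked checkpoint.
> 3. Call RUN$(R)$ twice more. Take $X_z=\mathrm{In}(z)$ and $\widehat J$ from the first call, and $Y_z=\mathrm{Out}(z)$ from the second.
> 4. Compute $\widehat D=\sum_{z\in R}[(X_z-Y_z)^2-X_z-Y_z]$.
>
> **Output:** TRUE if $\max_z(X_z+Y_z)\le48\ell$, $\widehat D\le D_0$ and $\min_i\widehat J_i\ge\bar\kappa/2$. Otherwise FALSE.

Each record is used at most once, so the running time is nearly linear in the size of the input and the data.

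## 4 The sample complexity of CFV

### 4.1 Main results

**Theorem 4.1.** CFV is sound. It returns TRUE with probability at least $1-\delta$ whenever $\|w^\pi\|_\infty\le\psi$, $\min_iJ^u_i(\pi)\ge\kappa$ and $|w-w^\pi|\le\xi w^\pi$. It uses
$$\tilde O\left(\frac{\psi H^3}{\kappa^2}+\frac{\xi n\,\psi H^2}{\kappa}\right)$$
samples. For $\xi=\frac12n^{-1/4}$, the second term is $\tilde O(n^{3/4}\psi H^2/\kappa)$.

The precision required of $w$ does not depend on $H$ or $\kappa$, and $I$ enters only logarithmically. When $H<n^{1/4}$, a certificate that also contains dual variables does better.

**Theorem 4.2.** There is a $(\psi,\kappa,\delta)$-verifier whose honest certificate is $(w^\pi,\nu^\pi,V_1,\dots,V_I)$ and which uses $\tilde O(\psi H^3/\kappa^2+\sqrt n\,\psi H^3/\kappa)$ samples.

**Remark 4.3.** If the logging propensities $\mu(a|s)$ are known, both theorems hold for every policy with $S$ in place of $n$. Take the states as nodes, and keep a tuple with probability $w(s)\pi(a|s)/(2\psi\mu(a|s))$. Reject any certificate for which this number exceeds one at some pair. The records are then true steps of the state chain of $\pi$, and the proofs apply unchanged.

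These bounds count only the verifier's samples. We make no claim about the cost of producing an accurate certificate.

### 4.2 The analysis of CFV

Let $e_R(z)$ be the probability that an episode started at $z$ stops or visits $R\setminus\{z\}$ before returning to $z$. The first step shows that pruning leaves little flow at each checkpoint and enough flow at every other node. It is proved in Appendix A.

**Proposition 4.4.** Suppose $|x-\nu|\le\xi\nu$. With probability at least $0.95$, no queue is ever exhausted and the final set $R$ satisfies
$$m\nu(z)e_R(z)\le8\ell\quad(z\in R),\qquad m\nu(z)e_R(z)\ge1\quad(z\notin R).\tag{2}$$

The second step holds for every certificate. Consider the *ideal* run, in which each queue is extended by infinitely many independent records. Its walkers are independent copies of the chain, and it agrees with the real run unless the real run returns FALSE. Let $\alpha_z$ and $\beta_z$ be the means of $\mathrm{In}(z)$ and $\mathrm{Out}(z)$ in the ideal run.

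**Proposition 4.5.** For every $w$, $R$ and $i$, the ideal run satisfies $|\mathbb E\widehat J_i-(1-\gamma)J_i^u(\pi)|\le\|\alpha-\beta\|_1/m$.

These two facts explain the exponent. With $\tilde O(1)$ flow at each checkpoint, $\widehat D$ measures $\|\alpha-\beta\|_2^2$ to within $\tilde O(\sqrt n)$. An undetected imbalance therefore has $\ell_1$ norm $\tilde O(n^{3/4})$, however long the horizon is. Appendix B completes the proof of Theorem 4.1, and Appendix C proves Theorem 4.2.

### 4.3 Extension to asynchronous setting

Suppose the data form one uniformly ergodic trajectory with stationary law $\mu$, and an upper bound $t_{\rm mix}$ on its mixing time is known. Keep one transition in every $O(t_{\rm mix}\log(N/\delta))$. Then $N$ kept tuples are within total variation distance $\delta$ of independent ones. All our upper bounds therefore hold with an extra factor $\tilde O(t_{\rm mix})$.

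## 5 Lower Bound of Sample Complexity for Verifying Safety

We now show that the rates above are optimal, and that they depend on an accurate certificate. In this section, $n$ exceeds a universal constant, $\gamma\ge1/2$, $\psi\ge12$, $\kappa\le H/240$ and $\delta\le1/5$.

**Theorem 5.1.** Every $(\psi,\kappa,\delta)$-verifier for policies of size $n$ needs
$$\Omega\left(\frac{\psi H^3}{\kappa^2}+\frac{\psi H^2}{\kappa}\cdot\frac{\min\{n^{3/4},H\sqrt n\}}{\log^4n}\right)$$
samples. This holds even if $I=1$, the verifier knows $\mu$, $r$ and $u$, and it may interact with the prover.

**Theorem 5.2.** Let $H\ge\log_2n+2$ and $120\bar\kappa\le\xi\le1/2$. Any procedure that receives only $w$ as its certificate and has the guarantees of Theorem 4.1 needs $\Omega\big(\xi n\psi H^2/(\kappa\log n)\big)$ samples. In particular, a verifier without a certificate needs $\Omega\big(n\psi H^2/(\kappa\log n)\big)$ samples.

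We describe the construction behind Theorem 5.1 here and give the proofs in Appendix D.

**State and transition.** The basic block has $d=4^L$ states and is entered uniformly. Let $h=\min\{H,d^{1/4}\}$. At each step, a state *jumps* with probability $h/H$ and otherwise stays put. A jump is an *exit* with probability $1/h$ and a *move* otherwise.

**The null block.** A move goes to a uniformly random state of the block. An exit goes to a good absorbing state $s_\oplus$ or a bad one $s_\ominus$, with equal probability.

**The hidden funnel.** Partition the states uniformly at random into levels $0,\dots,L$. Level $j<L$ holds a fraction $f_j=2^{-j-1}$ of them, and $f_L=2^{-L}$. Put $\chi=16L/h$ and
$$T(j,j+1)=\chi,\quad T(j,j)=1-\chi\quad(j<L),\qquad T(L,L)=1.$$
A move draws the next level from $T$, and then a uniform state of that level. Exits from level $L$ go to $s_\ominus$, and all other exits are fair.

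The funnel changes the inflow of each state only by a factor $1\pm\chi$. Over a whole episode, it nevertheless drives a constant fraction of the mass into $\sqrt d$ bad states. We show that detecting it takes about $\sqrt d/\chi^2$ observed jumps. The bound saturates at $h=d^{1/4}$, where this number approaches $d$ and the observed graph begins to contain cycles.

## 6 Certified learning framework with untrusted advice

A *certified learner* with parameters $(\psi,\varphi,\epsilon,\delta)$ receives advice, draws data, and outputs a policy or FALSE. It must have two properties.

- For every instance and all advice, with probability at least $1-\delta$, it outputs either FALSE or a safe $\hat\pi$ such that $J(\hat\pi)\ge J(\pi)-\epsilon$ for every safe $\pi\in\Pi(\psi)$.
- Suppose that $\psi\ge C^*$ and that some $\pi\in\Pi(\psi)$ has $\min_iJ_i^u(\pi)\ge\varphi H$, as assumed in [6]. Then some advice makes the probability of FALSE at most $\delta$.

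Our learner checks a sparse primal solution with the verifiers of Section 4, and it checks a dual solution by testing Bellman inequalities. The advice can be computed from a correct model of the data by linear programming.

**Theorem 6.1.** Let $\varphi\le1$, $\epsilon\le H$ and $\mathcal K=\min\{\mathcal N,\sqrt{SA},\sqrt{\mathcal N\psi H}\}$. Define
$$F(n)=\frac{\mathcal K\psi H^3}{\varphi^2\epsilon^2}+\frac{\psi H^2}{\varphi\epsilon}\min\{n^{3/4},H\sqrt n\}.$$

1. There is a certified learner that uses $\tilde O(F(\mathcal N))$ samples, or $\tilde O(F(S))$ samples if the propensities are known.
2. Suppose $S$ exceeds a universal constant, $A\ge2$, $\gamma\ge1/2$, $\psi\ge12$, $\varphi\le1/2$, $\epsilon\le H/240$ and $\delta\le1/5$. Then every certified learner needs $\tilde\Omega(F(S))$ samples, even if $\mu$ is known.

The bounds match if the propensities are known, if $I=O(S)$, or if $\varphi\epsilon\le1$. In the remaining case they differ only in the second term, and we leave that gap open. The proof is in Appendix E.

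## A Proof of Proposition 4.4

Assume $|x-\nu|\le\xi\nu$ throughout this appendix.

### A.1 A few supporting lemmas

**Lemma A.1.** In the ideal run, $\alpha_z$ and $\beta_z$ are within a factor $1\pm\xi$ of $m\nu(z)e_R(z)$. The expected total number of visits to $y\notin R$ is within a factor $1\pm\xi$ of $m\nu(y)$.

*Proof.* Cut an episode at its visits to $R$. The expected number of cuts at $z$ is $\nu(z)$, and the piece after such a cut is distributed as a walker launched from $z$. So if $x=\nu$, every expected count in the run is $m$ times the corresponding count in one episode.

An episode has $\nu(z)$ expected arrivals at $z$ and as many departures. Among these, $\nu(z)(1-e_R(z))$ belong to pieces from $z$ to itself. This proves the lemma with equality when $x=\nu$. In general, all these means are linear in $(\rho,x)$ with nonnegative coefficients. ∎

For $y\notin R$, define the *resistance* $\varrho_R(y)=1/(m\nu(y)e_R(y))$.

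**Lemma A.2.** If $\varrho_R(y)\le1$ for all $y\notin R$, then RUN$(R)$ exhausts a queue with probability at most $2n\exp(-\ell/16)$.

*Proof.* Fix $y\notin R$, and write $q=e_R(y)$, $c=m\nu(y)q\ge1$ and $k=\ell m\nu(y)/4$. A walker that reaches $y$ visits it a geometric number $G$ of times, with $\mathbb EG=1/q$ and $\mathbb E(1-q/2)^{-G}=2$. By Lemma A.1, the number of such walkers is Poisson with mean at most $3c/2$. Markov's inequality gives
$$\Pr(\text{at least }k\text{ visits to }y)\le(1-q/2)^k\exp(3c/2)\le\exp\big(-c(\ell/8-3/2)\big)\le\exp(-\ell/16).$$
The queue length is Poisson with mean at least $2k$. It is below $k$ with probability at most $\exp(-k/4)\le\exp(-\ell/16)$. A union bound over $y$ finishes the proof. ∎

**Lemma A.3.** Let $R'\subsetneq R$ and $y\notin R$, with $\nu>0$ outside $R'$. Then
$$\varrho_{R'}(y)\le\varrho_R(y)+\max_{z\in R\setminus R'}\varrho_{R'}(z).$$

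*Proof.* Let $G_R(z,y)$ be the expected number of visits to $y$, starting from $z$, before the episode stops or enters $R$. Thus $G_R(y,y)=1/e_R(y)$. Splitting at the first entry into $R$ gives
$$G_{R'}(y,y)\le G_R(y,y)+\max_{z\in R\setminus R'}G_{R'}(z,y).$$
Let $g(z,y)$ count the expected visits to $y$ from $z$ before the episode stops, enters $R'$ or returns to $z$. Classifying each visit to $y$ by the last preceding visit to $z$ gives
$$G_{R'}(z,y)=G_{R'}(z,z)g(z,y),\qquad \nu(y)\ge\nu(z)g(z,y).$$
Hence $G_{R'}(z,y)/(m\nu(y))\le\varrho_{R'}(z)$. Divide the first display by $m\nu(y)$. ∎

### A.2 Analysis

Condition on the past and on the marks in a pruning round. For a marked $z$, let $e^\circ(z)$ be the probability that a walker launched from $z$ stops or ends at an unmarked checkpoint. In the ideal run, the count that decides the deletion of $z$ is Poisson with mean $mx(z)e^\circ(z)$.

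Call the round *regular* if no queue is exhausted, no marked node with mean below $\ell/2$ is deleted, and every marked node with mean above $2\ell$ is deleted.

Suppose a regular round turns $R$ into $R'$. Each deleted $z$ has $e_{R'}(z)\ge e^\circ(z)$. Since $x\le3\nu/2$, this gives $\nu(z)>0$ and $\varrho_{R'}(z)\le3/\ell$. By Lemma A.3 and induction, all resistances after $k\le\ell/3$ regular rounds are at most $3k/\ell\le1$.

Lemma A.2 and Poisson tail bounds then show that the next round is irregular with probability at most $3n\exp(-\ell/16)$. Lemma A.2 also covers the last two runs. The total failure probability is at most $0.01$ when $c_1$ is large. This proves the claim on the queues and the second half of (2).

Call a checkpoint *busy* if $mx(z)e_R(z)>4\ell$. Shrinking $R$ cannot increase $e_R(z)$, so a checkpoint that is not busy never becomes busy.

Fix a busy, marked $z$, and reverse the marks of all other checkpoints. The values of $e^\circ(z)$ before and after the reversal sum to at least $e_R(z)$. So with probability at least $1/4$, a busy $z$ is marked and has $e^\circ(z)\ge e_R(z)/2$. A regular round then deletes it.

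The probability that all rounds are regular and a busy checkpoint remains is therefore at most $n(3/4)^{\lfloor\ell/3\rfloor}\le0.01$. Since $\nu\le2x$, the first half of (2) follows. ∎

## B Proofs of Proposition 4.5 and Theorem 4.1

**Proof of Proposition 4.5.** Give a walker the final value $V_i(z)$ if it ends at the checkpoint $z$, and its $i$-th outcome if it stops. By the Markov property, its expected final value is the value of $V_i$ at its starting node. Sum over all walkers. Discarded walkers contribute equally to both sides, so
$$m\,\mathbb E\widehat J_i+\sum_{z\in R}\alpha_zV_i(z)=m\langle\rho,V_i\rangle+\sum_{z\in R}\beta_zV_i(z).$$
The claim follows from $|V_i|\le1$. ∎

**Proof of Theorem 4.1.** Condition on the final $R$, and consider the ideal versions of the last two runs. By Poisson splitting, the variables $X_z\sim\mathrm{Poi}(\alpha_z)$ and $Y_z\sim\mathrm{Poi}(\beta_z)$ are all independent. With $D=\|\alpha-\beta\|_2^2$, the Poisson moments give
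$$\mathbb E\widehat D=D,\qquad\operatorname{Var}\widehat D=\sum_z\big[2(\alpha_z+\beta_z)^2+4(\alpha_z+\beta_z)(\alpha_z-\beta_z)^2\big].$$
We use two facts.

(a) Suppose $\max_z(\alpha_z+\beta_z)\le96\ell$. Then $\operatorname{Var}\widehat D=O(n\ell^2+\ell D)$, while $D_0\ge128\ell^2\sqrt n$. By Chebyshev's inequality, with error probability $O(1/\ell)\le0.01$, the test $\widehat D\le D_0$ passes if $D\le D_0/2$ and fails if $D\ge2D_0$.

(b) Suppose $D\le2D_0$. Then $\|\alpha-\beta\|_1\le32\xi\ell n\le m\bar\kappa/4$. The number of stopped walkers is Poisson with mean $m+\sum_z(\beta_z-\alpha_z)\le2m$. Bernstein's inequality for compound Poisson sums and Proposition 4.5 give
$$\max_i|\widehat J_i-(1-\gamma)J_i^u(\pi)|\le\bar\kappa/2$$
with probability at least $0.99$.

*Soundness.* Let $\pi$ be unsafe. If some $\alpha_z+\beta_z$ exceeds $96\ell$, the first output condition fails with probability at least $0.99$. Otherwise, if $D\ge2D_0$, the second fails by (a). In the remaining case the third fails by (b). The real algorithm accepts only if the ideal one does.

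*Completeness.* By Proposition 4.4 and Lemma A.1, we have $\alpha_z+\beta_z\le24\ell$ and $|\alpha_z-\beta_z|\le16\xi\ell$. Hence $D\le D_0/2$. The three output conditions follow from a Poisson tail bound, (a) and (b). The total failure probability is below $0.1$.

There are $O(\ell)$ runs, and each draws $O(\ell\psi Hm)$ tuples in expectation. This gives the stated sample size. ∎

## C Proof of Theorem 4.2

### C.1 An identity test

The following lemma is a variant of the tests in [1, 9].

**Lemma C.1.** Let $X_j\sim\mathrm{Poi}(\alpha_j)$, $j\le k$, be independent. Let $\beta\ge0$ and $t>0$ be known, and let $K\ge\max\{1,\sum_j\beta_j^2/(\beta_j+t)^2\}$. There is a test with error probability $0.01$ that accepts if $\alpha=\beta$ and rejects if
$$D:=\sum_j\frac{(\alpha_j-\beta_j)^2}{\beta_j+t}\ge C(\sqrt K+1/t).$$
For $t=k^{-1/2}$ and $K=k$, it rejects if $\|\sqrt\alpha-\sqrt\beta\|_2^2\ge C'\sqrt k$. Here $C$ and $C'$ are universal.

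*Proof.* The statistic $\sum_j((X_j-\beta_j)^2-X_j)/(\beta_j+t)$ has mean $D$. Using $\alpha_j\le\beta_j+|\alpha_j-\beta_j|$, its variance is
$$\sum_j\frac{2\alpha_j^2+4\alpha_j(\alpha_j-\beta_j)^2}{(\beta_j+t)^2}\le4K+\frac{4D}t+4D+\frac{4D^{3/2}}{\sqrt t}.$$
Threshold at $\frac C2(\sqrt K+1/t)$ and apply Chebyshev's inequality. For the last claim, separate the cases $\alpha_j+\beta_j\ge t$ and $\alpha_j+\beta_j<t$. This gives $\|\sqrt\alpha-\sqrt\beta\|_2^2\le2D+kt$. ∎

### C.2 The verifier and its analysis

The certificate is $(w,\tilde\nu,\tilde V_1,\dots,\tilde V_I)$, where $0\le w\le2\psi$, $\tilde\nu\ge0$, $\|\tilde\nu\|_1=H$ and $|\tilde V_i|\le1$. Put $\tau=\bar\kappa/(288H)$, and use batches of rate $m=C(\sqrt n/\tau+\log(2I)/\bar\kappa^2)$.

Fix $i$ and drop it from the notation. For a record at $z$, let $Y$ be its outcome if it stops, and $\tilde V(z')$ if it moves to $z'$. Let $X=Y-\tilde V(z)$ and $b(z)=\mathbb E_zX$. Let $y=\rho+\Gamma^\top x$. The verifier makes three checks.

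1. Count the arrivals at each node, from one batch together with $\mathrm{Poi}(m)$ draws from $\rho$. Test their means $my$ against $m\tilde\nu$.
2. Give each record a random sign, equal to $\pm$ with probability $\frac12\pm\frac X4$. Test the means $mx(z)(\frac12\pm\frac{b(z)}4)$ of the signed counts against $m\tilde\nu(z)/2$.
3. Require $\widehat J:=\langle\rho,\tilde V\rangle+\frac1m\sum_{\rm records}X\ge\bar\kappa/2$.

The tests use Lemma C.1, repeated $O(\log(2I))$ times so that all of them are correct with probability $0.95$. The honest certificate passes them.

If either squared Hellinger distance exceeds $m\tau$, the verifier rejects. So assume both are at most $m\tau$, and write $\|g\|_x^2=\sum_zx(z)g(z)^2$. The triangle inequality and the bound $(\sqrt{1/2+b/4}-\sqrt{1/2-b/4})^2\ge b^2/8$ give
$$\|\sqrt x-\sqrt y\|_2\le2\sqrt\tau,\qquad\|b\|_x\le4\sqrt\tau,\qquad\|x\|_1,\|y\|_1\le4H.$$

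*Bias.* Let $g=V-\tilde V$, so that $|g|\le2$ and $g=b+\Gamma g$. Jensen's inequality gives $\|\Gamma g\|_x\le\sqrt\gamma\|g\|_y$. Also $\|g\|_y\le\|g\|_x+4\sqrt\tau$. Hence
$$\|g\|_x\le\frac{8\sqrt\tau}{1-\sqrt\gamma}\le16H\sqrt\tau.$$
It follows that
$$|\langle\rho,V\rangle-\mathbb E\widehat J|=|\langle y-x,g\rangle|\le2\sqrt\tau\,(\|g\|_x+\|g\|_y)\le72H\tau=\bar\kappa/4.$$

*Variance.* Since $X^2=Y^2-\tilde V(z)^2-2\tilde V(z)X$,
$$\sum_zx(z)\mathbb E_zX^2\le\frac{\|x\|_1}H+\|y-x\|_1+2\sqrt{\|x\|_1}\,\|b\|_x\le4+24\sqrt{H\tau}=O(1).$$
Bernstein's inequality gives $|\widehat J-\mathbb E\widehat J|\le\bar\kappa/4$ for all $i$, with probability at least $0.99$. Soundness and completeness follow. The expected sample size is $O(\psi Hm\log(2I))$. ∎

## D Proofs for Section 5

### D.1 The common CMDP

The initial state $s_0$ has two actions. The action *go* enters a block with probability $p$, and otherwise leads to an absorbing state $s_\circ$. The action *back* leads to an absorbing state $s_b$. The block exits to $s_\oplus$ or $s_\ominus$.

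At $(s_0,\text{back})$ and at $s_b$, the reward is $0$ and the utility is $\varphi\le1/2$. Elsewhere the reward is $1$ and the utility is $-\varphi$, with an extra $+\frac12$ at $s_\oplus$ and $-\frac12$ at $s_\ominus$. All $I$ constraints are identical.

The six pairs named outside the block each have $\mu$-mass $1/\psi$. The block has mass at most $1/2$, and an unreachable state takes the rest. We pad, if necessary, with unreachable states and with duplicate actions of mass zero.

Let $g$ be the probability of *go*. Conditionally on *go*, let $v$ be the normalized occupancy of $s_\oplus$ minus that of $s_\ominus$. Then
$$(1-\gamma)J=g,\qquad(1-\gamma)J^u=\varphi(1-2g)+gv/2.\tag{3}$$

### D.2 Proof of Theorem 5.1

Take $\varphi=1/2$ and $g=1/2-\bar\kappa$. By (3), the policy has margin $\kappa$ if $v=0$, and it is unsafe if $v<-8\bar\kappa$.

We build a covered null instance with $v=0$ and a random alternative with $v<-8\bar\kappa$. A dishonest prover can follow the honest strategy for the null instance. Any verifier, interactive or not, therefore gives a test between the two data laws with advantage at least $3/5$.

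**The first term.** Let $p=1$, and let the block be one state of mass $1/(\psi H)$. It goes to $s_\oplus$ with probability $(1-\Delta)/2$, and otherwise to $s_\ominus$. Then $v=-\gamma^2\Delta$. Compare $\Delta=0$ with $\Delta=40\bar\kappa$. The KL divergence of $N$ samples is $O(N\bar\kappa^2/(\psi H))$, so $N=\Omega(\psi H/\bar\kappa^2)$.

**The second term.** Use the block of Section 5, where $d$ is the largest power of four with $d\le n-7$. Set $p=200\bar\kappa$, and give each block state mass $p/(\psi d)$. The null instance has $v=0$ and $\|w^\pi\|_\infty\le\psi$. Inside the block, stopping, exiting and moving have relative probabilities $1:\gamma:\gamma(h-1)$. Fix a large constant $C_0$.

If $h\ge C_0L^2$, the alternative is the funnel. Advancing one level has relative probability $\gamma(h-1)\chi\ge4L$. An episode in the block therefore reaches level $L$ with probability at least $1-L\cdot\frac2{4L}=\frac12$. It then exits with probability $\gamma/(1+\gamma)\ge1/3$. Thus $v\le-\gamma p/6$.

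If $h<C_0L^2$, split the states at random into two equal halves. Every move goes to a uniform state of the second half. Exits from the first half go to $s_\oplus$, and exits from the second go to $s_\ominus$. Exits before the first move are fair on average, and a first move occurs with probability at least $1/4$. Thus $v\le-\gamma p/12$.

In both cases $v\le-p/24<-8\bar\kappa$.

**Lemma D.1.** Let $P_0$ and $P_1$ be the laws of $M$ jumps from independent uniform sources, under the null block and the random alternative. If $M\le ch^2\sqrt d/L^4$ for a small universal $c$, then $\mathrm{TV}(P_0,P_1)\le0.1$.

Tell the verifier which tuples are jumps. The other tuples have the same law in all instances. The expected number of jumps is $Nph/(\psi H)$. By Markov's inequality and Lemma D.1, this number must be $\Omega(h^2\sqrt d/L^4)$. Hence $N=\Omega\big(\psi Hh\sqrt d/(\bar\kappa L^4)\big)$, which is the second term. ∎

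### D.3 Proof of Lemma D.1

Suppose first that $h<C_0L^2$, so that $M\le cC_0^2\sqrt d$. The jump types and exit outcomes have the same law under $P_0$ and $P_1$. Couple the endpoints with draws without replacement, within each half in the case of $P_1$. The coupling fails with probability $O(M^2/d)$. Under both laws, the resulting endpoints are uniformly random distinct states, independent of the types and outcomes. This proves the lemma for small $c$.

Now let $h\ge C_0L^2$, and let $\sigma_x$ be the level of state $x$. We may assume that $d$ is large and $L\chi$ is small. We will use
$$M\le cd/L^4,\qquad \chi\ge Ld^{-1/4},\qquad f_j\ge f_L=d^{-1/2},\qquad (fT)_j=f_j(1\pm\chi).$$

**Step 1: the observed graph is sparse.** Let $\mathcal F_t$ be the history of the first $t$ jumps, and draw one edge for each move. Call the history *sparse* if this multigraph is a forest and each component has at most $L$ vertices and at most seven exits. Isolated vertices count as components.

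Under $P_0$ we have three bounds.

- The expected number of cycles, including loops and double edges, is at most $\sum_{r\ge1}(2M/d)^r$.
- By Cayley's formula, the expected number of subtrees with $L$ edges is at most $\binom d{L+1}(L+1)^{L-1}(2M/d^2)^L\le ed(2eM/d)^L\le e/d$.
- Some component with at most $L$ vertices has eight exits with probability at most $d\,(ML/(hd))^8\le1/d$.

So $\mathcal F_M$ is sparse with $P_0$-probability $1-O(c+1/d)$.

**Step 2: the untouched states are balanced.** A state is *touched* if it is the source of a jump or the target of a move. Let $U_j$ count the untouched states of level $j$ at time $t$, and let $d_j=df_j$.

Given $\sigma$, the number $E_j$ of endpoints in level $j$ is a sum of $t$ independent variables in $\{0,1,2\}$, with total mean $2tf_j(1+O(\chi))$. Given the levels of all endpoints, the endpoints are independent and uniform within their levels. Apply Bernstein's inequality to $E_j$, and then McDiarmid's inequality to $U_j$. Since $\sqrt{L/d_j}\le\chi$, with probability at least $1-d^{-4}$,
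$$U_j=d_je^{-2t/d}(1+O(\chi))\quad\text{for all }j.\tag{4}$$

Call $\mathcal F_t$ *balanced* if (4) fails with $P_1$-conditional probability at most $d^{-2}$ given $\mathcal F_t$. By Markov's inequality, all histories up to time $M$ are balanced with $P_1$-probability at least $1-1/d$. Call a history *good* if it is sparse and balanced.

**Step 3: predicting the next jump.** Fix a good history. Under $P_1$, a move from $x$ goes to $y$ with probability $K(x,y)/d$, where
$$K(x,y)=\mathbb E\big[T(\sigma_x,\sigma_y)/f_{\sigma_y}\,\big|\,\mathcal F_t\big].$$
We claim that
$$K(x,y)=\begin{cases}1+O(L^2\chi^2),&x,y\text{ in different components},\\O(L),&\text{otherwise},\end{cases}\qquad\Pr(\sigma_x=L\mid\mathcal F_t)=O(f_L).\tag{5}$$

Let $W$ be the union of the components of $x$ and $y$. Condition also on the levels of all touched states outside $W$. Let $m_j$ be the number of level-$j$ labels that remain unassigned. Then $|m_j-U_j|\le2L$. So, except with probability $d^{-2}$, we have $m_j=d_je^{-2t/d}(1+O(\chi))$ for all $j$. The exceptional case contributes $O(d^{-3/2})$ to (5), because $T/f\le\sqrt d$.

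Suppose a labeling of $W$ uses level $j$ exactly $k_j$ times. Its prior weight is proportional to
$$\prod_jm_j(m_j-1)\cdots(m_j-k_j+1)=(1+O(\chi^2))\prod_jm_j^{k_j},$$
since $L^2/\sqrt d\le\chi^2$. Up to a factor $1+O(\chi^2)$, the posterior is therefore a product over the components of $W$. The weight of a labeling of one component is
$$\prod_zf_{\sigma_z}(1+O(\chi))\cdot\prod_{z\to z'}\frac{T(\sigma_z,\sigma_{z'})}{f_{\sigma_{z'}}}\cdot\Xi(\sigma).$$
Here $\Xi$ is the likelihood of the component's exit outcomes relative to fair exits. It lies in $[0,2^7]$, and it equals $1$ if no vertex has level $L$.

Root the component at $x$, and absorb the factor $f$ of each non-root vertex into the edge to its parent. An edge with parent level $i$ and child level $j$ then has weight $T(i,j)$ or $f_jT(j,i)/f_i$, according to its direction. In both cases the weight lies in $[1-\chi,1]$ for $j=i$, and it sums to at most $2\chi$ over $j\ne i$.

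Fix $\sigma_x=j$. For $j<L$, the constant labeling has weight $f_j(1+O(L\chi))$. For $j=L$, it has weight $O(f_L)$. The nonconstant labelings have total weight $O(L\chi f_j)$. After normalization, the marginal $q_x$ of $\sigma_x$ satisfies
$$q_x(j)=f_j(1+O(L\chi))\quad(j<L),\qquad q_x(L)=O(f_L).$$
The same estimates hold for $q_xT$ and $q_y$. Both are probability vectors, so the linear terms cancel in
$$\sum_j\frac{(q_xT)_j\,q_y(j)}{f_j}=1+\sum_j\frac{((q_xT)_j-f_j)(q_y(j)-f_j)}{f_j}=1+O(L^2\chi^2).$$
This proves the first case of (5). The second follows from $K(x,y)\le\mathbb E[1/f_{\sigma_y}\mid\mathcal F_t]=O(L)$. The last claim follows from the bound on $q_x(L)$.

**Step 4: summing the information.** Fix $x$, and let $B$ consist of $x$ and the touched states. Then $|B|\le2M+1\le d/2$. By symmetry, $K(x,\cdot)$ is constant outside $B$. Also $\sum_y(K(x,y)-1)=0$. Cauchy–Schwarz and (5) give
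$$\sum_y(K(x,y)-1)^2\le2\sum_{y\in B}(K(x,y)-1)^2=O(ML^4\chi^4+L^3).$$
An exit has $\chi^2$-divergence $O(f_L^2)=O(1/d)$ from a fair exit. Sources and types have the same law under $P_0$ and $P_1$. Given a good history, the next jump thus has KL divergence $O((ML^4\chi^4+L^3)/d)$ from its null law.

Let $P'$ follow $P_1$ until the history first ceases to be good, and follow $P_0$ afterwards. By the chain rule,
$$\mathrm{KL}(P'\|P_0)=O\Big(\frac{M^2L^8}{dh^4}+\frac{ML^3}d\Big)=O(c).$$
Pinsker's inequality gives $\mathrm{TV}(P',P_0)=O(\sqrt c)$. Finally, by Steps 1 and 2,
$$\mathrm{TV}(P_1,P')\le P'(\mathcal F_M\text{ is not sparse})+1/d=O(\sqrt c+1/d).$$
Taking $C_0$ large and then $c$ small proves the lemma. ∎

### D.4 Proof of Theorem 5.2

Take $g=1/2$ and $p=120\bar\kappa/\xi$. The block has $k=\lceil\log_2n\rceil+1$ layers, each of even width $W=\Theta(n/k)$. Perfect matchings join consecutive layers and form $W$ paths. A state advances along its path with probability $k/H$, and otherwise stays put.

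The first half of the last layer advances to $s_\oplus$, and the second half to $s_\ominus$. The entry distribution puts $(1+\xi/2)/W$ on each state in the first half of the first layer, and $(1-\xi/2)/W$ on each state in the second half. Each block state has $\mu$-mass $4p/(\psi Wk)$, which ensures $\|w^\pi\|_\infty\le\psi$.

Draw the matchings uniformly subject to one of two conditions: every path ends in the half where it starts, or every path ends in the other half. An episode crosses the block with probability $(1+1/(\gamma k))^{-k}\ge e^{-2}$. So $v\ge p\xi/30$ in the first case and $v\le-p\xi/30$ in the second. By (3), the policy has margin at least $\kappa$ in the first case and is unsafe in the second.

Let $w$ be the density ratio that a uniform entry distribution would give. It does not depend on the matchings, and $|w-w^\pi|\le\xi w^\pi$ in every instance.

Call a state *seen* if the data contain an advance from it. The sources of the tuples, and whether they advance, are independent of the matchings. Pair the $i$-th path starting in the first half with the $i$-th path starting in the second half. For each pair, find the first non-final layer in which neither state is seen, and exchange the two successors.

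If such a layer exists for every pair, this map is an involution that exchanges the two cases and preserves the data. If $N\le\psi WH/(32p)$, it is undefined with probability at most
$$W\Big(\frac{8pN}{\psi WH}\Big)^{k-1}\le\frac1n.$$
The two data laws are then within total variation distance $1/n$. Hence $N>\psi WH/(32p)$, as claimed. ∎

## E Proof of Theorem 6.1

Write $\bar\epsilon=(1-\gamma)\epsilon$, $\Lambda=1+2/\varphi$ and $\eta=\bar\epsilon/(2\Lambda)$.

### E.1 Verifying the dual solution

The advice contains $\lambda\ge0$ with $\|\lambda\|_1\le2/\varphi$, and a vector $V\in[-1,1]^{\mathcal S}$ with $\bar v:=\Lambda\langle\rho_0,V\rangle\in[-1,1]$.

For a tuple, let $Y=V(s')$ with probability $\gamma$, and $Y=(r+\langle\lambda,\mathbf u\rangle)/\Lambda$ otherwise. Put $X=Y-V(s)$ and $b(s,a)=\mathbb E_{s,a}X$. By telescoping, every safe $\pi$ satisfies
$$(1-\gamma)J(\pi)\le\bar v+\Lambda\langle\nu^\pi,b\rangle.\tag{6}$$

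The honest $\lambda$ is an optimal multiplier of (1), whose norm is at most $2/\varphi$ by Slater's condition. The honest $V$ is $1-\gamma$ times the optimal value function for the reward $(r+\langle\lambda,u\rangle)/\Lambda$. Then $b\le0$ and $\bar v=(1-\gamma)J(\pi^*)$.

Let $\mathcal Q=\{\pm2^{1-j}:0\le j\le\lceil\log_2H\rceil+1\}$. For $X\ne0$, let $q\in\mathcal Q$ be the point of least magnitude with $X/q\in(0,1]$. Round $X$ to $\widehat X=q$ with probability $X/q$, and to $0$ otherwise. The rounding is unbiased, and $\mathbb E\widehat X^2\le2\mathbb EX^2+1/H$.

Draw $\mathrm{Poi}(m\psi H)$ tuples, and count those in each cell $(s,a,q)$. Let $\alpha$ be the vector of means. The advice includes a claimed vector $\beta\ge0$, which must satisfy
$$\|\beta\|_1\le m\psi H,\qquad\sum_qq\,\beta(s,a,q)\le0\quad\text{for all }(s,a).$$
The honest choice is $\beta=\alpha$. Set $t=m/\mathcal N$.

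**Lemma E.1.** Let $\pi\in\Pi(\psi)$ and $\omega=w^\pi/\psi$. If $D_\pi:=\frac1m\sum\omega\frac{(\alpha-\beta)^2}{\beta+t}\le\eta^2/100$, then $\langle\nu^\pi,b\rangle\le\eta$.

*Proof.* Note that $\omega\alpha=m\nu^\pi(s,a)\Pr_{s,a}(\widehat X=q)$. Define
$$E=\frac1m\sum\omega|\alpha-\beta||q|,\qquad G=-\frac1m\sum\omega\beta q\ge0.$$
Then $\langle\nu^\pi,b\rangle\le E-G$ and $\langle\nu^\pi,|b|\rangle\le E+G$. We may therefore assume $G\le E$.

Telescoping $X^2=Y^2-V(s)^2-2V(s)X$ along an episode gives $\langle\nu^\pi,\mathbb EX^2\rangle\le1+4E$. Hence $\frac1m\sum\omega\alpha q^2\le3+8E$, and so $\frac1m\sum\omega\beta q^2\le3+10E$.

Since $\|\omega\|_1\le\mathcal N$ and $\sum_qq^2\le11$, Cauchy–Schwarz gives $E^2\le D_\pi(14+10E)$. Thus $E\le\sqrt{14D_\pi}+10D_\pi\le\eta$. ∎

Either of two tests certifies the hypothesis of Lemma E.1 for all $\pi\in\Pi(\psi)$ at once.

- Apply Lemma C.1 with $K=\min\{|\mathcal Q|SA,\mathcal N\psi H\}$, which is valid because $\|\beta\|_1/t\le\mathcal N\psi H$. Since $\omega\le1$, it certifies $mD_\pi\le C(\sqrt K+\mathcal N/m)$. As $K\ge\mathcal N$, a choice $m=O(\sqrt K/\eta^2)$ suffices.
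- Let $\iota=C\log(|\mathcal Q|SA)$. With probability $0.99$, the square root of each count is within $\sqrt\iota$ of $\sqrt\alpha$. Reject unless each is also within $\sqrt\iota$ of $\sqrt\beta$. Passing gives $(\alpha-\beta)^2\le32\iota(\beta+\iota)$ in every cell. When $t\ge\iota$, this gives $mD_\pi\le32\iota|\mathcal Q|\mathcal N$. So $m=\tilde O(\mathcal N/\eta^2)$ suffices.

Honest advice passes either test with probability $0.99$. The cheaper test uses $\tilde O(\mathcal K\psi H/\eta^2)$ samples.

### E.2 Verifying the primal solution

The advice also contains a policy $\hat\pi$ of size at most $4\mathcal N$, together with its safety certificate. Add the utility $u_0=(r-\bar v+\bar\epsilon/2)/3$. Run the cheaper verifier of Section 4 with $\kappa=\varphi\epsilon/12$, and output $\hat\pi$ if the primal and dual checks both pass.

Outside the error events, an output policy is safe and has $(1-\gamma)J(\hat\pi)\ge\bar v-\bar\epsilon/2$. Together with (6) and Lemma E.1, this proves soundness.

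For completeness, mix the occupancy measures of an optimal policy and a Slater policy in $\Pi(\psi)$, with weight $\bar\epsilon/8$ on the latter. The mixture has margin at least $\kappa$ for $u_0,\dots,u_I$.

Now take a vertex of the polytope defined by these $I+1$ margin constraints, the $S$ flow equations, the $\ell_1$ constraint of $\Pi(\psi)$, and $0\le\nu\le\psi H\mu$. At most $S+I+2$ coordinates lie strictly between their bounds. At most $\mathcal N$ positive coordinates attain their upper bound. Acting deterministically at unvisited states gives a policy of size at most $4\mathcal N$.

Theorems 4.1 and 4.2, with Remark 4.3, now give part 1.

### E.3 The lower bound

Use the CMDP of Appendix D.1. Each null instance below has $v=0$ and satisfies the completeness assumptions. By (3), the learner then outputs a policy with $g\in[\frac12-\bar\epsilon,\frac12]$ with probability at least $3/5$. We construct alternatives on which every such output is wrong, so that it has probability at most $1/5$.

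**The second term.** With $\bar\kappa=2\varphi\bar\epsilon$, every such policy is unsafe when $v<-8\bar\kappa$. The construction of Appendix D.2, with $d=\Theta(S)$, gives the second term of $F(S)$.

**The first term.** Let $p=1$, and let the block have $S-6$ states, entered uniformly. Give each state $j$ groups of $B$ actions, where
$$j=\max\{1,\lfloor\min\{I/S,A/2\}\rfloor\},\qquad B=\lfloor\min\{A/j,\psi H/2\}\rfloor\ge2.$$
There are $k=(S-6)j=\Theta(\mathcal N)$ groups, and $k+6\le\mathcal N$. Each block pair has $\mu$-mass $1/(k\psi H)$. It leads to $s_\oplus$ with probability $(1+\theta_{s,a})/2$, and otherwise to $s_\ominus$.

In the null instance, $\theta=0$. In the alternative, one uniformly chosen action in each group has $\theta=\Delta:=10\varphi\bar\epsilon/\gamma^2$, and the others have $\theta=-\Delta/(B-1)$.

Any policy that is uniform over one action per group lies in $\Pi(\psi)$. Choosing the distinguished actions gives $v=10\varphi\bar\epsilon$. By (3), the choice $g=1/(2-5\bar\epsilon)>\frac12+\bar\epsilon$ is then safe. Hence every output with $g\le\frac12$ is wrong.

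Replace the $N$ samples by $\mathrm{Poi}(100N)$ samples, which are at least $N$ in number with probability $0.98$. Each block pair receives a Poisson number of samples with mean $\zeta=100N/(k\psi H)$. For independent copies $\theta,\theta'$, the divergence of the mixture from the null law satisfies
$$1+\chi^2=\mathbb E\exp(\zeta\langle\theta,\theta'\rangle).$$

Within one group, the inner product is $\Delta^2B/(B-1)$ with probability $1/B$, and $-\Delta^2B/(B-1)^2$ otherwise. It has mean zero, magnitude at most $2\Delta^2$, and second moment at most $8\Delta^4/B$. If $\zeta\Delta^2\le1/2$, it follows that
$$1+\chi^2\le\exp(8k\zeta^2\Delta^4/B).$$
A constant testing advantage therefore requires $\zeta\Delta^2=\Omega(\min\{1,\sqrt{B/k}\})$. Since $kB=\Theta(\min\{SA,\mathcal N\psi H\})$,
$$N=\Omega\Big(\frac{\psi H}{\Delta^2}\min\{k,\sqrt{kB}\}\Big)=\Omega\Big(\frac{\mathcal K\psi H^3}{\varphi^2\epsilon^2}\Big).\qquad∎$$
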